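\documentclass[11pt, conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bK}{\mathbf{K}}

\begin{document}

\title{Using the Future as a Secret Key}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A node that knows an i.i.d.\ source in advance must steer the actions of a second node, while eavesdroppers watch with a delay of one step and attack. The nodes have a secret key, a public link and a private link. The informed node may also signal over a noisy channel through its own payoff-relevant actions. We give a single-letter characterization of the payoffs that can be guaranteed against any finite number of eavesdroppers at once. It assumes that both nodes see the channel output, that the eavesdroppers see successively degraded copies of it, that the channel law factors between the two nodes, and that communication and key are available at some positive rates.

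Communication and secrecy impose separate constraints, and the same bits count toward all of them: a description of the future serves as key until that future arrives. As a consequence, in Cuff's causal disclosure model a private link is worth exactly as much as a public link together with a secret key of the same rate. This holds for every source and payoff, and it contradicts the closing claim of the paper that introduced the model.
\end{abstract}

\section{Introduction}

Suppose that one unit of a distributed system has a forecast on which another unit must act. The first unit may have a link to the second, or it may have to signal through its own behavior. Adversaries of different strengths watch the system and try to anticipate it. Some of what the units exchange escapes their notice. Should this hidden capacity carry the forecast, or should it carry random bits that make the system unpredictable? How should it be divided among the adversaries? In the model of this paper it does not have to be divided at all.

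Cuff \cite{cuff} posed secrecy as a zero-sum game against an adversary who sees the past behavior of the system, and solved the game for a public link and a secret key. Schieler and Cuff \cite{sc} extended the solution to noisy disclosure of the past. Less is known when the communication is itself partly or wholly hidden. Achievable payoffs for a private link appear in \cite{bayes}, and bounds for wiretap channels appear in \cite{sscp,scp}. The summary of \cite{cuff} asserts, without proof, that a public link and a key of equal rates are strictly better than one private link of that rate.

Game theory supplies two related results. Gossner, Hern\'andez and Neyman \cite{ghn} found what a team can achieve when an informed player signals through actions and there is no opponent. Noisy versions were solved in \cite{llb,llw}. Gossner and Tomala \cite{gt} found what a team can guarantee when there is no source and an opponent monitors it imperfectly; see also \cite{vg}. The first result balances a stock of information about the future. The second balances a stock of secrets.

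We treat a system that must keep both balances, with one stock of secrets for each adversary. Theorem \ref{main} gives the exact payoff region when the nodes observe a common signal, the adversaries' views are successive degradations of that signal, and two further conditions hold (Section \ref{problem}). The formulas of \cite{cuff} and \cite{ghn}, and that of \cite{gt} for a team of two, are special cases. The same coding scheme determines the value of a private link and disproves the assertion in \cite{cuff}.

The converse uses the entropy accounting of those papers. The new point is that all of its constraints can be met together. The scheme of \cite{cuff} concedes a coarse description of the source to the adversary, so any hidden capacity that carries this description seems to be wasted. We send the description early. Until it is needed, it is a random string that the nodes share and the adversary does not know, and it is spent as key. Repeating this on nested time scales lets key that a strong adversary has learned be spent again on a weaker one.

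The ingredients of the scheme are known. They are random binning in the form of \cite{yag}, coding for a channel with known state \cite{gp}, passing key or randomness from block to block \cite{ac,ce,cbk}, and letting one message randomize the encoding of another \cite{ck}. The loss from freely revealing a message in a wiretap code with causal disclosure was noticed in \cite{sscp}.

\section{Problem Statement}
\label{problem}

All alphabets are finite and logarithms are binary. The source $X^n$ is i.i.d.\ with a law $p_0$ of full support, and Node A knows it in advance. Nodes A and B share a key $K$ of $\lfloor nR_0\rfloor$ fair bits, independent of the source. Every party has private randomness. There are $k\ge1$ adversaries, who know the scheme and do not pool their observations. Step $i$ proceeds as follows.

\begin{itemize}
\item Node A uses $(K,X^n,S^{i-1})$ to choose an action $A_i$, a public message $J_i$ and a private message $L_i$.
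\item Node B uses $(K,J^i,L^i,S^{i-1})$ to choose an action $Y_i$.
\item Adversary $j$ uses $(J^i,W_j^{i-1})$ to choose an attack $Z_{j,i}$.
\item A signal $S_i\sim\Gamma(\cdot|X_i,A_i,Y_i)$ is shown to both nodes. Fixed memoryless channels
\[
S_i\to W_{k,i}\to\cdots\to W_{1,i}
\]
produce the signals of the adversaries.
\end{itemize}

The messages are bit strings, possibly empty. Their lengths are fixed by the scheme and satisfy
\[
\sum_i|J_i|\le nR,\qquad \sum_i|L_i|\le nR_1.
\]
The payoff guaranteed against adversary $j$ is the minimum over its strategies of
\[
\mathbf E\,\frac1n\sum_{i=1}^n\pi_j(X_i,A_i,Y_i,Z_{j,i}).
\]
A vector $(\Pi_1,\dots,\Pi_k)$ is \emph{achievable} if, for every $\epsilon>0$, some scheme of some length guarantees at least $\Pi_j-\epsilon$ against every $j$. When $k=1$, the largest achievable payoff is the \emph{value}.

We use two conditions.

\emph{(C1) Factorization.} There are nonnegative functions $\alpha,\beta$ with $\Gamma(s|x,a,y)=\alpha(s,x,a)\beta(s,y)$.

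\emph{(C2) Nondegeneracy.} Both of the following hold.
\begin{itemize}
\item Either $R+R_1>0$, or $\Gamma(\cdot|x,a,y)$ depends on $a$ for some $(x,y)$.
\item Either $R_0+R_1>0$, or $H(S|W_k)>0$ when $X,A,Y$ are independent with $X\sim p_0$ and $A,Y$ uniform.
\end{itemize}

\emph{Note:} Condition (C1) holds whenever $S$ reveals $Y$, or reveals $(X,A)$, or has a law that does not depend on $y$. Condition (C2) excludes only systems that cannot communicate or cannot obtain any shared secret. If $S$ is a function of $(X,A)$, then Node A can compute it and needs no feedback.

\section{Main Result}

Let $\mathcal P$ be the set of joint laws
\begin{equation}\label{form}
p_0(x)\,p(v,t,a|x)\,p(y|v),
\end{equation}
together with variables $U_1,\dots,U_k$ such that $U_k$ is a function of $V$ and each other $U_j$ is a function of $U_{j+1}$, for which
\begin{align}
I(X;V,T)&\le R+R_1+I(T;S|V),\label{comm}\\
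I(V;W_j|U_j)&\le R_0+R_1+H(S|V,W_j)\label{key}
\end{align}
for $j=1,\dots,k$. Here the signals are generated from $(X,A,Y)$ by the given channels. Put
\[
\Pi_j(P)=\min_{z(\cdot)}\mathbf E\,\pi_j(X,A,Y,z(U_j)).
\]

\begin{theorem}\label{main}
Assume (C1) and (C2). A vector $(\Pi_1,\dots,\Pi_k)$ is achievable if and only if some $P\in\mathcal P$ has $\Pi_j\le\Pi_j(P)$ for all $j$. It suffices to take $|\mathcal T|\le d$ and $|\mathcal V|\le d^{k+1}$, where $d=|\mathcal X||\mathcal A||\mathcal Y|+2k+1$.
\end{theorem}

The variable $V$ is what the nodes share before they act, $U_j$ is the part conceded to adversary $j$, and $T$ is the codeword carried by the actions of Node A. The private rate $R_1$ appears in full in all $k+1$ constraints.

\section{Converse}
\label{converse}

This section uses (C1) but not (C2). Fix a scheme of length $n$, and let $J_{n+1}$ and $L_{n+1}$ be empty.

\smallskip\noindent\emph{Choice of auxiliaries:}
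\begin{itemize}
\item $C_i=(K,L^i,S^{i-1})$,
\item $U_{j,i}=(J^i,W_1^{i-1},\dots,W_j^{i-1})$,
\item $V_i=(C_i,U_{k,i})$ and $T_i=X_{i+1}^n$.
\end{itemize}
Let $Q$ be an independent uniform index in $[n]$. Set $U_j=(Q,U_{j,Q})$ and $V=(Q,V_Q)$, and take every other variable at time $Q$.

\smallskip\noindent\emph{Markov relations:}
Write the strategies as deterministic functions of independent private variables $\omega_A,\omega_B$. By (C1), the probability of any value of $V_i$ given $(x^n,\omega_A,\omega_B)$ is a function of $(x^n,\omega_A)$ times a function of $\omega_B$. Hence $(X^n,A_i)-V_i-Y_i$, which gives the form (\ref{form}). The past signals of the adversaries are obtained from $S^{i-1}$ by independent noise and do not influence the nodes. Therefore
\begin{equation}\label{noise}
H(S_i,W_{j,i}|C_i,U_{j,i})=H(S_i,W_{j,i}|V_i).
\end{equation}

\smallskip\noindent\emph{Communication:}
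Let $\phi_i=I(X_i^n;V_i)$, so that $\phi_1\le|J_1|+|L_1|$ and $\phi_{n+1}=0$. Since $X_i$ is independent of $T_i$,
\[
\phi_i=I(T_i;V_i)+I(X_i;V_i,T_i).
\]
To obtain $V_{i+1}$ from $V_i$ we append $S_i$, its degraded copies, and two messages. Thus
\[
\phi_{i+1}\le I(T_i;V_i)+I(T_i;S_i|V_i)+|J_{i+1}|+|L_{i+1}|.
\]
Subtracting and summing over $i$ gives
\[
\sum_i I(X_i;V_i,T_i)\le n(R+R_1)+\sum_i I(T_i;S_i|V_i).
\]
This is (\ref{comm}), because $X_Q$ is independent of $Q$.

\smallskip\noindent\emph{Secrecy:}
Fix $j$ and let $\psi_i=H(C_i|U_{j,i})$. Then $\psi_1\le nR_0+|L_1|$ and $\psi_{n+1}\ge0$. By the chain rule and (\ref{noise}),
\begin{align*}
\psi_{i+1}&\le H(C_i,S_i|U_{j,i},W_{j,i})+|L_{i+1}|\\
&=\psi_i+H(S_i,W_{j,i}|V_i)\\
&\qquad-H(W_{j,i}|U_{j,i})+|L_{i+1}|.
\end{align*}
Summing gives
\begin{equation}\label{key2}
H(W_j|U_j)-H(S,W_j|V)\le R_0+R_1.
\end{equation}
This is equivalent to (\ref{key}), because $U_j$ is a function of $V$. So the induced law $P$ lies in $\mathcal P$.

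\smallskip\noindent\emph{Payoff:}
Adversary $j$ can simulate the weaker signals from its own and play a best response to $U_{j,i}$ at each step. This holds the system to $\Pi_j(P)$.

\smallskip\noindent\emph{Cardinalities:}
View $P$ as a tree whose levels below the root are the values of $U_1,\dots,U_k,V$ and $(V,T)$. Consider the $k$ payoffs, the $k$ left sides of (\ref{key2}), and
\[
H(S|V)+H(X|V,T)-H(S|V,T),
\]
which determines the slack in (\ref{comm}). Each of these $2k+1$ quantities is a probability-weighted sum, over vertices, of functions of the conditional law of $(X,A,Y)$ at the vertex.

At any vertex, reweight the children while leaving their subtrees intact. Preserving the conditional law at the vertex, and the $2k+1$ contributions of its descendants, imposes $d$ linear equations on the weights. By Carath\'eodory's theorem, $d$ children suffice. The form (\ref{form}) is preserved. Doing this at every vertex gives the stated bounds. The laws on the resulting tree form a compact set, so we may let $\epsilon\to0$ in the definition of achievability. \hfill$\blacksquare$

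\section{Achievability}
\label{ach}

We prove a slightly more general statement for use in Section \ref{special}.

\begin{proposition}\label{prop}
Let $(S,W_k)$ be produced by any memoryless channel from $(X,A,Y)$, and let $W_{k-1},\dots,W_1$ be successive degradations of $W_k$. Assume (C2). If $P\in\mathcal P$ satisfies (\ref{comm}) and (\ref{key}) strictly and
\begin{equation}\label{markov}
I(T;W_k|V,S)=0,
\end{equation}
then $(\Pi_1(P),\dots,\Pi_k(P))$ is achievable.
\end{proposition}

\subsection{Tools}

Throughout, $N\to\infty$ with all other parameters fixed, and distances between laws are in total variation. A bit string is \emph{hidden from} a variable $F$ if their joint law is within $o(1)$ of one in which the string is uniform and independent of $F$.

\begin{lemma}[Random binning \cite{sw,yag}]\label{bin}
Let $(E^N,F^N)$ be i.i.d., let $\delta>0$, and let $h$ be a uniformly random map from $\mathcal E^N$ to $\{0,1\}^\ell$. On average over $h$, the following hold.
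\begin{itemize}
\item If $\ell=0$ or $\ell\le N(H(E|F)-\delta)$, then $h(E^N)$ is hidden from $F^N$.
\item If $\ell\ge N(H(E|F)+\delta)$, then $E^N$ can be decoded from $(h(E^N),F^N)$ with error probability $o(1)$.
\end{itemize}
\end{lemma}

A prefix of a uniformly random map is again uniformly random. One fixed map can therefore satisfy finitely many such statements about its prefixes.

We often use the first statement in reverse. Suppose that $h(E^N)$ is hidden from $F^N$. Given a uniform string $G$ independent of $F^N$, draw $E^N$ from its conditional law given $F^N$ and $h(E^N)=G$, choosing arbitrarily if that event is null. Then $(F^N,E^N,G)$ is within $o(1)$ of $(F^N,E^N,h(E^N))$ under the i.i.d.\ law, since the same kernel has been applied to two close laws. We call this \emph{sampling with bin $G$}.

\begin{lemma}\label{service}
Under (C2), as $\ell\to\infty$, the nodes can do either of the following in $O(\ell)$ steps, using only the source symbols and the link and key allowances of those steps.
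\begin{itemize}
\item Send $\ell$ bits from A to B with error probability $o(1)$.
\item Create $\ell$ common bits hidden from the observations of each adversary.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
For the first task, use a link if there is one. Otherwise choose $x,a,a',y$ with $\Gamma(\cdot|x,a,y)\ne\Gamma(\cdot|x,a',y)$. Node B plays $y$. To send 0, Node A plays $a$. To send 1, it plays $a'$ if the source symbol is $x$ and $a$ otherwise. This is a memoryless channel of positive capacity.

For the second task, use the key or send random bits over the private link. If neither exists, play independent uniform actions and apply Lemma \ref{bin} to the common signals.
\end{IEEEproof}

\subsection{Routines}

Fix $P$ as in Proposition \ref{prop}. Put $U_{k+1}=V$. Add a fictitious adversary $0$, who sees only the public link, with $U_0$ and $W_0$ constant. Let
\[
c=H(T|V,X)-H(T|V,S).
\]
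If $c\le0$, replace $T$ by a constant, which keeps (\ref{comm}) strict. Set $\gamma_{k+1}=H(T|V,S)$ and $\gamma_j=0$ for $j\le k$. Define
\begin{align*}
m_j&=R+R_1+c-I(X;V|U_j),\\
e_{r,j}&=R_0+R_1+H(V,S|U_r,W_r)-H(V|U_j).
\end{align*}
The slack in (\ref{comm}) is $m_0$, and the slack in (\ref{key}) is $e_{j,j}$. These are positive, and so is $e_{0,0}=R_0+R_1+H(S|V)\ge e_{1,1}$. By data processing, $e_{r,j}$ is nonincreasing in $r$. Also
\begin{align}
m_{j+1}&=m_j+I(X;U_{j+1}|U_j),\label{mrec}\\
e_{r,j+1}&=e_{r,j}+H(U_{j+1}|U_j).\label{erec}
\end{align}

A \emph{routine of level $j$ and tolerance $\epsilon$} is a procedure, defined for infinitely many $N$, that has $N$ \emph{working steps} and at most $\epsilon N$ \emph{service steps}, at fixed positions. It uses only the source symbols and the link and key allowances of its own steps. It has the following independent inputs.
\begin{itemize}
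\item A pair $(U_j^N,X^N)$, i.i.d.\ under $P$, where $X^N$ is the source at the working steps. Both nodes hold $U_j^N$.
\item A uniform \emph{payload} of at least $N(m_j-\epsilon)$ bits, held by Node A.
\item Only if $j=k+1$, a uniform \emph{seed} of at most $N(\gamma_j+\epsilon)$ bits, held by both nodes.
\end{itemize}
At the end, Node A computes an \emph{output} string. We require three properties.
\begin{enumerate}
\item[(a)] Node B recovers the payload and the output with probability $1-o(1)$.
\item[(b)] For $1\le r\le k$, the expected average payoff against adversary $r$ over the working steps is at least $\Pi_r(P)-o(1)$, even if it is told $U_{\min(r,j)}^N$ in advance.
\item[(c)] There are lengths $\kappa_0\ge\dots\ge\kappa_{j-1}$, with $\kappa_r\ge N(e_{r,j}+\gamma_j-\epsilon)$, such that the first $\kappa_r$ output bits are hidden from $U_r^N$ together with all observations of adversary $r$.
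\end{enumerate}

Property (b) persists if the adversary has further information that is conditionally independent of the run, given the sequence it is told. It could generate such information by itself.

We construct routines of every positive tolerance by descending induction on $j$. At level $0$ the nodes need no shared input and Node A can draw the payload at random. A routine of level $0$ is thus a complete scheme, and the construction proves the proposition.

\subsection{The top level}

Let $j=k+1$ and take $\delta>0$ small. No service steps are needed. If $c>0$, choose a map $g=(g_1,g_2)$ on $\mathcal T^N$ with lengths
\begin{align*}
|g_1|&=\lceil N(H(T|V,S)+\delta)\rceil,\\
|g|&=\lfloor N(H(T|V,X)-\delta)\rfloor,
\end{align*}
such that $g(T^N)$ is hidden from $(V^N,X^N)$ and $T^N$ is decodable from $(g_1(T^N),V^N,S^N)$. If $T$ is constant, let $g$ be empty.

The seed has $|g_1|$ bits. The payload is $(D_1,D_2,D_3)$, with lengths $|g_2|$, $\lfloor NR\rfloor$ and $\lfloor NR_1\rfloor$. Node A sends $D_2$ publicly and $D_3$ privately. It samples $T^N$ given $(V^N,X^N)$ with bin $(\text{seed},D_1)$. The nodes then draw their actions symbol by symbol from $P(a|v,t,x)$ and $P(y|v)$.

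Up to $o(1)$, the whole block is i.i.d.\ under $P$ and independent of $(D_2,D_3)$, and $g(T^N)=(\text{seed},D_1)$. This gives (b). Node B decodes $T^N$ and so obtains $D_1$.

The output consists of $\lfloor NR_0\rfloor$ unused key bits, then $D_3$, then a string $f(V^N,T^N,S^N)$. Choose $f$ so that, for each $0\le r\le k$, its prefix of length
\[
\lfloor N(H(V,T,S|U_r,W_r)-\delta)\rfloor^+
\]
is hidden from $(U_r^N,W_r^N)$. By (\ref{markov}),
\[
H(V,T,S|U_r,W_r)=H(V,S|U_r,W_r)+\gamma_{k+1}.
\]
So (a) and (c) hold, with tolerance $3\delta$.

\subsection{From level $j+1$ to level $j$}

Take a routine of level $j+1$ with small tolerance $\delta$ and $N$ working steps, and call it the \emph{inner routine}. We run it $B$ times. Write $U=U_j$ and $U'=U_{j+1}$. Divide the input into blocks $(\bU(b),\bX(b))$ of length $N$, and divide the payload into equal pieces $M(b)$, for $1\le b\le B$. Node A privately draws a dummy block $B+1$, which Node B need not decode.

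Choose a map $h=(h_1,h_2,h_3)$ on $(\mathcal U')^N$ with
\begin{align*}
|h_1|&=\lfloor N(H(U'|U,X)-\delta)\rfloor^+,\\
|h_1|+|h_2|&=\lfloor N(H(U'|U)-\delta)\rfloor^+,\\
|h|&=\lceil N(H(U'|U)+\delta)\rceil,
\end{align*}
such that, under the i.i.d.\ law:
\begin{enumerate}
\item[(h1)] $h_1(\bU')$ is hidden from $(\bU,\bX)$;
\item[(h2)] $(h_1,h_2)(\bU')$ is hidden from $\bU$;
\item[(h3)] $\bU'$ is decodable from $(h(\bU'),\bU)$.
\end{enumerate}
Then $|h_2|\le NI(X;U'|U)+1$ and $\delta N\le|h_3|\le2\delta N+2$.

Round $b$ consumes a shared string $\bK(b)=(K_1,K_2,K_3,K_4)$, which we call the \emph{pool}. Its parts have the lengths of $h_1,h_2,h_3$ and of the inner seed, if there is one. Let $\kappa$ be its total length.

\smallskip\noindent\emph{Opening:}
Node A draws $\bU'(1)$ symbol by symbol from $P(u'|u,x)$. Using Lemma \ref{service}, the nodes create $\bK(1)$ and a one-time pad, and Node A sends $\bU'(1)$ under the pad. This takes $O(N)$ service steps.

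\smallskip\noindent\emph{Round $b$:}
\begin{enumerate}
\item Node A samples $\bU'(b+1)$ given $(\bU(b+1),\bX(b+1))$, with bin $h_1=K_1$.
\item The nodes run the inner routine on $(\bU'(b),\bX(b))$, with seed $K_4$ and payload
\[
D=\big(M(b),\;h_2(\bU'(b+1))\oplus K_2\big).
\]
\item Node A sends $F=h_3(\bU'(b+1))\oplus K_3$ in $O(\delta N)$ service steps. Node B decodes $\bU'(b+1)$.
\item The first $\kappa$ bits of the inner output become $\bK(b+1)$. The other bits are set aside.
\end{enumerate}

\smallskip\noindent\emph{Rates:}
By (\ref{mrec}), each $M(b)$ can have at least $N(m_j-\delta)-1$ bits. By (\ref{erec}), the inner prefix lengths satisfy
\[
\kappa_r-\kappa\ge N(e_{r,j}-3\delta)-1>0\qquad(r\le j)
\]
for small $\delta$ and large $N$. The new output lists the bits set aside, ordered first by position and then by round. Its prefix of length $B(\kappa_r-\kappa)$ consists of positions $\kappa+1,\dots,\kappa_r$ from every round. There are $BN$ working steps and $O(N+B\delta N)$ service steps. The new tolerance is therefore $O(\delta+1/B)$, with a constant independent of $\delta$ and $B$.

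It remains to check (a)--(c). We analyze the process in which Node B is handed the correct $\bU'(b)$ and $\bK(b)$ at the start of each round. It agrees with the real process until the first decoding error. Since $B$ is fixed, we may alter the law by $o(1)$ a bounded number of times in each round.

\smallskip\noindent\emph{Adversaries $r\le j$, from whom the pool is secret:}
Let $O(b)$ consist of all blocks $\bU_r(\cdot)$ and everything adversary $r$ has observed before round $b$. Let $E(b)$ be the bits set aside before round $b$ from positions up to $\kappa_r$. We claim that, up to $o(1)$:
\begin{itemize}
\item Given $O(b)$, the pair $(\bU'(b),\bX(b))$ and the pairs $(\bU(b'),\bX(b'))$ with $b'>b$ are independent. Each has its conditional law under $P^N$ given the corresponding block of $\bU_r$.
\item The string $(\bK(b),E(b))$ is uniform and independent of $O(b)$ and these pairs.
\end{itemize}

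The opening establishes the claim for $b=1$. Suppose that it holds exactly for $b$. By (h1), we may suppose that $\bU'(b+1)$ is drawn symbol by symbol from $P(u'|u,x)$ and that $K_1=h_1(\bU'(b+1))$. The piece $M(b)$ and the parts $K_2,K_3,K_4$ have not been used. Hence $(D,F,K_4)$ is uniform and independent of $O(b)$, $E(b)$, $\bU'(b+1)$ and the pairs in the claim.

The inputs of the inner routine therefore have the required law. Moreover, given $\bU_r(b)$, the entire inner run is independent of
\[
\Lambda=\big(O(b),E(b),F,\bU'(b+1),(\bU(b'),\bX(b'))_{b'>b}\big).
\]
Inner property (b) now gives the payoff in this round. Inner property (a), Lemma \ref{service} and (h3) show that decoding errors have probability $o(1)$.

By inner property (c) and the conditional independence just noted, the first $\kappa_r$ inner output bits are hidden from $\Lambda$ together with the adversary's observations in step 2. Those observations leave the conditional law of $E(b)$ and of the later blocks unchanged. The observations in step 3 depend only on $F$ and independent noise. This proves the claim for $b+1$.

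We have obtained (a), and (b) for $r\le j$. The claim at $b=B+1$ gives (c).

\smallskip\noindent\emph{Adversaries $r>j$, who may know the pool:}
These exist only if $j<k$, so the inner routine has no seed. Let $\Theta(b)$ consist of all blocks $\bU(\cdot)$, the block $\bU'(b)$, the pool $\bK(b)$, and everything adversary $r$ has observed before round $b$. We claim that, up to $o(1)$ and given $\Theta(b)$, the blocks $\bX(b),\bX(b+1),\dots$ are independent, with
\[
\bX(b)\sim P^N(\cdot|\bU'(b)),\quad \bX(b')\sim P^N(\cdot|\bU(b'))
\]
for $b'>b$. This holds for $b=1$, because the opening uses $\bX(1)$ only to draw $\bU'(1)$.

Assume the claim for $b$. The preceding analysis with $r=0$ shows that $K_1$ is hidden from $(\bU(b+1),\bX(b+1))$. By (h1),
\[
\big(K_1,\bU(b+1),\bX(b+1),\bU'(b+1)\big)
\]
is within $o(1)$ of $(h_1(\bU'),\bU,\bX,\bU')$ under $P^N$. Given the first two entries, the last two are independent of $\Theta(b)$ and of the other source blocks in the claim. At a cost of $o(1)$ we may thus generate them in the opposite order. First draw $\bU'(b+1)$ from $P^N(\cdot|\bU(b+1),h_1=K_1)$. Then draw $\bX(b+1)$ from $P^N(\cdot|\bU'(b+1))$.

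By (h2), the string $h_2(\bU'(b+1))$ is hidden from $(K_1,\bU(b+1))$, and hence from $(\Theta(b),\bX(b))$. So $D$ is hidden from $(\Theta(b),\bX(b))$, \emph{although $\Theta(b)$ contains the pad $K_2$}. This is where the description of the future acts as secret randomness.

It follows that, up to $o(1)$, the adversary's prior knowledge is independent of the inner inputs given $\bU'(b)$. Inner property (b), which allows it to know $\bU'(b)$, gives the payoff in this round. Steps 2--4 use the later source blocks only through $\bU'(b+1)$, so the claim holds for $b+1$.

This proves (b) for all $r$. The induction, and with it Proposition \ref{prop}, is complete. \hfill$\blacksquare$

\subsection{Removing the strict inequalities}
\label{mix}

Let $P\in\mathcal P$. We use two further laws in $\mathcal P$, both with $V$ constant.

The first makes (\ref{comm}) strict. If $R+R_1>0$, take $T$ constant. Otherwise let $T$ be a fair bit independent of $X$, sent as in Lemma \ref{service}. The second law has $T$ constant and independent uniform actions. By (C2), it makes (\ref{key}) strict for every $j$.

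Mix $P$ with small amounts of these two laws, and record the choice in every $U_j$ and in $V$. The source has law $p_0$ in each component, so all slacks and payoffs are linear in the mixture. The mixture satisfies every constraint strictly. In the model of Section \ref{problem}, (\ref{markov}) always holds. Applying Proposition \ref{prop} and letting the two weights vanish completes the proof of Theorem \ref{main}. \hfill$\blacksquare$

\section{Special Cases}
\label{special}

\subsection{A private link}

In \cite{cuff} and \cite{sc}, Node A has no actions and no feedback. It sends one message of rate $R$ before play begins. A single adversary sees the message and $W^{i-1}$. In \cite{cuff}, $W=(X,Y)$ and Node B may also observe the past play. In \cite{sc}, $W=(W_x,W_y)$ is produced by separate memoryless channels from $X$ and from $Y$. The main theorems of these papers state that the value is
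\[
\Pi_{\rm pub}(R_0,R)=\max\;\min_{z(\cdot)}\mathbf E\,\pi(X,Y,z(U)).
\]
The maximum is over $X-(U,V)-Y$ with $X\sim p_0$, $I(X;U,V)\le R$ and $I(W;V|U)\le R_0$. Let $\Pi_{\rm priv}(R_0,R)$ be the value of the same problem when the adversary does not see the message.

\begin{corollary}\label{private}
In either model, for every source and payoff and all $R>0$ and $R_0\ge0$,
\[
\Pi_{\rm priv}(R_0,R)=\Pi_{\rm pub}(R_0+R,R).
\]
\end{corollary}

\begin{IEEEproof}
A one-time pad turns a public link and a key of rate $R$ into a private link, so the left side is at most the right side.

For the reverse inequality, apply Proposition \ref{prop} and Section \ref{mix} with $k=1$, public rate $0$ and private rate $R$. Take $A$, $S$ and $T$ constant, and put $(U,V)$ in the role of $V$. Then (C2) and (\ref{markov}) hold, and the constraints are those that define $\Pi_{\rm pub}(R_0+R,R)$. Since $S$ is constant, Node A can compute all of its private messages at the start and send them together.
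\end{IEEEproof}

With $R_0=0$, this says that a public link and a key of equal rates are never better than the private link alone. The decoder needs only the message and the key.

A small game in the model of \cite{cuff} shows the mechanism. Let $X=(B,C)$ be uniform on $\{0,1\}\times\mathbb Z_3$, and let $Y=(B',C')$. The system earns one unit if $B'=B$, $C'\ne C$, and the adversary fails to guess $(C,C')$. A random guess among the six unequal pairs holds the system to $5/6$. The choice $U=B$, $V=Y$, with $C'$ uniform among the other two symbols, attains $5/6$. It has
\[
I(X;U)=1,\quad I(X;V)=I(X,Y;V|U)=\log3.
\]
Sending the coarse description and a secret index for $V$ separately would cost $1+\log3$ bits per step. Instead, let Node A send the single trit
\[
L_i=C_i+1+B_{i+1}\pmod 3,
\]
where $B_{n+1}$ is a coin toss. Node B plays $C_i'=L_i$, and it learns $B_{i+1}$ once $C_i$ is disclosed. Given the past, $(C_i,C_i')$ is uniform on the six pairs. The payoff is $5/6$ at every step after the first. The bit $B_{i+1}$ is key at step $i$ and message at step $i+1$.

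\subsection{Signalling through actions}

Suppose that Node B observes the past source symbols and the past actions of Node A, and that Node A receives no feedback. One adversary observes the public link and the past outputs of an arbitrary channel $p(w|x,a,y)$.

\begin{corollary}\label{actions}
If (C2) holds with $S=(X,A)$, the value is the maximum of $\min_{z(\cdot)}\mathbf E\,\pi(X,A,Y,z(U))$ over laws $p_0(x)p(v,a|x)p(y|v)$ and functions $U$ of $V$ such that
\begin{align*}
I(X;V)&\le R+R_1+H(A|X,V),\\
I(V;W|U)&\le R_0+R_1+H(X,A|V,W).
\end{align*}
\end{corollary}

\begin{IEEEproof}
For the converse, give both nodes $S=(X,A,W)$. This signal satisfies (C1), and
\[
I(T;S|V)-I(T;X|V)=I(T;A|X,V),
\]
which is at most $H(A|X,V)$. For achievability, take $S=(X,A)$ and $T=A$. With this signal, (\ref{markov}) holds for every law of the form (\ref{form}), so Proposition \ref{prop} and Section \ref{mix} apply.
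\end{IEEEproof}

If Node A also sees the actions of Node B, Theorem \ref{main} with $S=(X,A,Y)$ gives the same formula with $H(X,A,Y|V,W)$ as the last term. Three earlier formulas can be read off.
\begin{itemize}
\item With $A$ constant, $W=(X,Y)$ and $R_1=0$, we obtain the formula of \cite{cuff}.
\item With no links and a trivial adversary, $V=Y$ is best. What remains is the constraint $H(X,A|Y)\ge H(X)$ of \cite{ghn}.
\item With no source, links or key, and $S=(A,Y)$, what remains is $H(V,A,Y|U,W)\ge H(V|U)$. This is the constraint of \cite{gt} for a team of two.
\end{itemize}

\subsection{An eavesdropper of unknown strength}

The $k$ adversaries may also be read as $k$ hypotheses about one eavesdropper. Take $A$ constant and $S=(X,Y)$, and assume (C2). Then $T$ is of no use, and the constraints become $R+R_1\ge I(X;V)$ and
\[
R_0+R_1\ge\max_j\big[I(V;W_j|U_j)-H(X,Y|V,W_j)\big].
\]
The key requirement is the largest of the individual requirements. The only price of not knowing the eavesdropper is that a single law of $(X,V,Y)$ must be used, with the conceded variables $U_j$ nested.

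\section{Summary}

We have found the payoff region of a two-node system that communicates over links and through its actions, against eavesdroppers whose views are successive degradations of the nodes' common signal, under (C1) and (C2). The region has one constraint for communication and one for each eavesdropper. A hidden bit can be counted in all of them, and for this reason a private link is as good as a public link with a key of the same rate.

The scheme relies on Node A knowing the future of the source while the adversaries do not. We make no claim about adversaries with their own forecast, about views that are not ordered, or about noisy channels whose output is unknown to Node A.

\end{document}
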